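\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Exponentially Accurate Drift and Diffusion Estimates\\ for Stochastic SINDy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic SINDy identifies the drift and diffusion of a stochastic differential equation by solving linear equations built from a sampled trajectory. Wanner and Mezi\'c reduced its bias from first to second order in the sampling period $\dt$. We add $n$ difference corrections to their trapezoidal method. For smooth systems this gives order $2n+2$. For systems with a sectorial generator, which need be neither smooth nor reversible, the bias is $O(e^{-cn})$. The drift estimate then has the same limit law as with continuous observation whenever $\dt\log T\to0$, where $T$ is the length of the trajectory. We also prove lower bounds for arbitrary estimators. Uniformly in the dimension, accuracy $\eps$ takes $\Theta(\eps^{-2}\log(1/\eps))$ samples, and the best accuracy attainable with unlimited data is $\exp(-\Theta(\dt^{-\pi/(2\omega)}))$, where $\omega$ is the angle of the sector. The corrected method attains both limits.
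\end{abstract}

\section{Introduction}
When the equations of a system are unknown but its state can be recorded, a model must be fitted to data, and one needs to know how long and how finely to record. The Sparse Identification of Nonlinear Dynamics (SINDy) algorithm \cite{BPK} makes the fit a linear regression on a dictionary of functions. It was extended to stochastic differential equations (SDEs) in \cite{BNC}, and Stochastic Force Inference \cite{FR} is closely related. These methods use the increments over one sampling period $\dt$ and have bias $O(\dt)$.

The work closest to ours is that of Wanner and Mezi\'c \cite{WM}. Their trapezoidal and two step methods have bias $O(\dt^2)$ for smooth systems. On a trajectory of length $T$ the variance is $O(1/T)$ for the drift and $O(\dt/T)$ for the diffusion. They observe that central differences can be used if earlier values of the dictionary serve as instrumental variables. They also propose general multistep methods without analyzing them, and caution that high orders may be sensitive to noise.

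Methods of any fixed order $p$ are known in several settings. Stanton \cite{Stanton} used higher order forward differences in kernel estimates, and Fan and Zhang \cite{FZ} showed that their variance grows nearly exponentially with the order. The nonlinear contrasts of \cite{Kessler,UY} are efficient for smooth coefficients when $T\dt^{a}\to0$ for some fixed $a$; see also \cite{Sorensen}. Mou \cite{Mou} analyzes linear schemes of fixed order for policy evaluation, and Kostic et al.\ \cite{Kostic} use many lags to learn the resolvent of a sectorial generator, with error $O(\dt)$. The recent weak form method of \cite{RBD} also uses lagged instruments, and its limit theorem assumes $T\dt^2\to0$. With a bias of order $p$, accuracy $\eps$ in the drift takes about $\eps^{-2-1/p}$ samples. Discretization error can be avoided by computing with the transition operator of a fully specified model \cite{KS}, or by estimating eigenfunctions over the whole state space \cite{GHR,CVE}. We stay within the SINDy framework, where each equation is fitted by a linear solve on a fixed dictionary.

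In this paper we let the order grow. We give a family of multistep methods, beginning with the trapezoidal drift estimate of \cite{WM}, whose weights are bounded in $\ell^1$ and whose error has an exact formula. The formula shows that the bias is smaller than every power of $\dt$ for a large class of elliptic SDEs with merely measurable drift. For sectorial generators it is exponentially small in the order. The leading variance of the drift estimate is unchanged. We then determine, up to constants in an exponent, the shortest trajectory from which any estimator can reach accuracy $\eps$ uniformly over a class of sectorial systems. In particular, the $\eps^{-5/2}$ samples of a second order method can be reduced to $\eps^{-2}\log(1/\eps)$, and on this class no further.

Sections \ref{sec:SDE} and \ref{sec:SINDy} review the facts on SDEs and SINDy that we need. Section \ref{sec:Methods} presents the methods and their errors, Section \ref{sec:Optimal} treats optimality, and Section \ref{sec:Examples} gives examples. The longer derivations are in the appendices.

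\section{Review of SDEs}\label{sec:SDE}
We consider the Ito equation
\begin{equation}\label{eq:SDE}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\R^d,\qquad \Sigma=\tfrac12\sigma\sigma^T,
\end{equation}
and assume that it has a unique nonexplosive weak solution from each starting point. We write $\mathcal F_t$ for the filtration and $M_t=\int_0^t\sigma(X_s)\,dW_s$.

\subsection{Ergodicity}
Throughout, $X_t$ is stationary and ergodic with law $\rho$. We use $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or of a function under $\rho$. For row vectors of functions, $\langle f,g\rangle=\int g^*f\,d\rho$. If $f\in L^4(\rho)$, approximation by bounded continuous functions gives
\begin{equation}\label{eq:cont}
\|f(X_t)-f(X_0)\|_4\to0\quad\text{as }t\to0.
\end{equation}

\subsection{The Transition Semigroup}
The operators $P_tf(x)=\E(f(X_t)\,|\,X_0=x)$ form a strongly continuous contraction semigroup on $L^2(\rho)$, whose generator we call $L$. In place of Ito-Taylor expansions, we will use either of the following conditions.
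\begin{itemize}
\item[(E)] \emph{Ellipticity.} $\Sigma$ is bounded, uniformly positive definite and H\"older continuous. The drift is measurable, with $|\mu(x)|\le C(1+|x|)^p$ for some $p>0$.
\item[(S)] \emph{Sector condition.} For some $\omega\in(0,\pi/2)$, $P_t$ extends to a holomorphic contraction semigroup on $|\arg t|<\pi/2-\omega$. Equivalently, the numerical range of $-L$ lies in the closed sector $S_\omega=\{|\arg\lambda|\le\omega\}$.
\end{itemize}
A reversible system satisfies (S) for every $\omega$, so the angle measures the departure from reversibility.

\section{SINDy for Stochastic Systems}\label{sec:SINDy}
Let $\theta=[\theta_1,\dots,\theta_k]$ be a real dictionary for which $G=\langle\theta,\theta\rangle$ is invertible. Fix indices $i,j$, possibly equal. We assume that, for some $K\ge1$,
\begin{equation}\label{eq:standing}
\begin{gathered}
\mu^i=\theta\alpha^i,\qquad \mu^j=\theta\alpha^j,\qquad \Sigma^{i,j}=\theta\beta^{i,j},\\
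\theta,\ x^i,\ x^j,\ \mu^i,\ \mu^j,\ \Sigma^{i,i},\ \Sigma^{j,j}\ \text{ have norm at most $K$ in }L^8(\rho).
\end{gathered}
\end{equation}
The other components of $\mu$ and $\Sigma$ need not lie in the span of $\theta$.

Let $t_r=r\dt$ and $T=N\dt$. As in \cite{WM}, $\Theta_m$ is the matrix with rows $\theta(X_{t_{r+m}})$ and $D^i_m$ is the vector with entries $X^i_{t_{r+m}}-X^i_{t_r}$, for $r=0,\dots,N-1$. The trapezoidal method of \cite{WM} solves
\begin{equation}\label{eq:trap}
\frac12\Theta_0^*(\Theta_0+\Theta_1)\tilde\alpha^i=\frac1{\dt}\Theta_0^*D^i_1 .
\end{equation}

The error of such a method is the inverse of an empirical Gram matrix applied to a residual $N^{-1}\sum_r\theta^*(X_{t_r})e_r$, where $e_r$ is the error of the difference formula started at $t_r$. The inverse need not have moments, so we state bias and variance for the residual and treat the Gram matrix separately. We split the residual as $B+V$, where
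\begin{equation}\label{eq:split}
B=\frac1N\sum_{r=0}^{N-1}\theta^*(X_{t_r})\,\E(e_r\,|\,\mathcal F_{t_r}),\qquad \E V=0,
\end{equation}
and call $\E|B|$ the bias and $\E|V|^2$ the variance. The limit law and the results of Section \ref{sec:Optimal} concern the estimates themselves.

\section{Exponentially Accurate Methods}\label{sec:Methods}
\subsection{The Corrected Trapezoidal Rule}
Let $a_l=4^l(l!)^2/(2l+1)!$, a decreasing sequence with $a_0=1$. For $n\ge0$ define weights $\gamma_{-n},\dots,\gamma_n$ by
\begin{equation}\label{eq:weights}
\gamma(z)=\sum_{l=-n}^n\gamma_lz^l=1-\sum_{l=1}^n(a_{l-1}-a_l)\Big(\frac{2-z-z^{-1}}4\Big)^l .
\end{equation}
For $n=1$ they are $\frac1{12},\frac{10}{12},\frac1{12}$. The coefficients of $(2-z-z^{-1})/4$ have $\ell^1$ norm one, so for every $n$
\begin{equation}\label{eq:l1}
\sum_l\gamma_l=1,\qquad\sum_l|\gamma_l|\le2 .
\end{equation}
For a delay $m\ge n$ we use the approximation
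\begin{equation}\label{eq:rule}
\frac{\mu^i(X_{t_m})+\mu^i(X_{t_{m+1}})}2\approx\frac1{\dt}\sum_{l=-n}^n\gamma_l\big(X^i_{t_{m+l+1}}-X^i_{t_{m+l}}\big),
\end{equation}
which involves only times in a window $[0,w]$ of length
\[w=(m+n+1)\dt .\]
Correcting a low order rule by central differences is a classical device \cite{Fox}. What we need is its error on a semigroup. Given $X_0$, the expected error in \eqref{eq:rule} is $R\mu^i(X_0)$, where
\[R=\sum_{l=-n}^n\gamma_l\int_{m+l}^{m+l+1}P_{u\dt}\,du-\frac12\big(P_{m\dt}+P_{(m+1)\dt}\big).\]

\begin{lemma}\label{lem:exact}
For all $m\ge n\ge0$,
\[R=\frac{(-1)^{n+1}}{2\binom{2n}n}\int_0^1P_{(m-nu)\dt}\,(P_{u\dt}-I)^{2n}\,(P_{(1+u)\dt/2}-I)\,(P_{(1-u)\dt/2}-I)\,du .\]
\end{lemma}

The binomial coefficient is nearly $4^n$, which offsets the trivial bound $\|P_t-I\|\le2$. Any uniform improvement on that bound therefore gives geometric convergence in $n$, with no smoothness required.

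\begin{lemma}\label{lem:bounds}
Let $m\ge n\ge0$.
\begin{itemize}
\item[(a)] If $f$ is in the domain of $L^{2n+2}$, then
\[\|Rf\|_2\le\frac{\|L^{2n+2}f\|_2}{4(2n+1)(2n+3)\binom{2n}n}\,\dt^{2n+2}.\]
\item[(b)] Under (E) there is $c>0$ such that, for $\dt\le c$,
\[\|Rf\|_2\le4\sqrt{n+1}\,\Big(e^{-cn}+\rho\big(|x|>c\,\dt^{-1/(2p)}\big)^{1/4}\Big)\|f\|_4 .\]
\item[(c)] Under (S) there is $q<1$, depending only on $\omega$, such that for every $\dt$
\[\|Rf\|_2\le4\sqrt{n+1}\;q^{2n+2}\,\|f\|_2 .\]
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:A}. For $n=0$, part (a) gives the constant $1/12$ found in \cite{WM}.

\subsection{Drift}
With $\Theta_0$ as the instrumental variables, \eqref{eq:rule} leads to
\begin{equation}\label{eq:drift}
\hat G_m\tilde\alpha^i=\frac1T\Theta_0^*\sum_{l=-n}^n\gamma_l\big(D^i_{m+l+1}-D^i_{m+l}\big),\qquad
\hat G_m=\frac1{2N}\Theta_0^*(\Theta_m+\Theta_{m+1}).
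\end{equation}
This is one $k\times k$ linear system, and for $m=n=0$ it is \eqref{eq:trap}. Its residual is the right side minus $\hat G_m\alpha^i$, so that $\hat G_m(\tilde\alpha^i-\alpha^i)=B+V$.

\begin{theorem}\label{th:drift}
Assume \eqref{eq:standing}. For all $m\ge n\ge0$, the bias and variance of \eqref{eq:drift} satisfy
\[\E|B|\le\|\theta\|_2\,\|R\mu^i\|_2,\qquad \E|V|^2\le\frac{C(1+w)}T,\]
where $C$ depends only on $K$. If $T\to\infty$ and $w\to0$, with $m$ and $n$ otherwise arbitrary, then $\hat G_m\to G$ in probability and $T\,\E(VV^*)\to\langle2\Sigma^{i,i}\theta,\theta\rangle$. If also $\sqrt T\|R\mu^i\|_2\to0$, then
\begin{equation}\label{eq:clt}
\sqrt T(\tilde\alpha^i-\alpha^i)\ \Rightarrow\ \mathcal N\big(0,\;G^{-1}\langle2\Sigma^{i,i}\theta,\theta\rangle G^{-1}\big).
\end{equation}
\end{theorem}

The limit \eqref{eq:clt} is that of least squares on the continuously observed path. Thus the order can tend to infinity with no effect on the leading variance.

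\begin{proof}
By \eqref{eq:SDE}, $e_r=\dt^{-1}\sum_l\gamma_l(M^i_{t_{r+m+l+1}}-M^i_{t_{r+m+l}})+Q_r(\mu^i)$, where
\[Q_r(f)=\sum_l\gamma_l\int_{m+l}^{m+l+1}f(X_{t_r+u\dt})\,du-\frac{f(X_{t_{r+m}})+f(X_{t_{r+m+1}})}2 .\]
Since $m+l\ge0$, the martingale increments have mean zero given $\mathcal F_{t_r}$. The Markov property gives $\E(Q_r(f)\,|\,\mathcal F_{t_r})=Rf(X_{t_r})$, and the bound on $B$ follows by Cauchy-Schwarz.

The vectors $\theta^*(X_{t_r})\big(Q_r(\mu^i)-R\mu^i(X_{t_r})\big)$ are $\mathcal F_{t_r+w}$ measurable and have mean zero given $\mathcal F_{t_r}$. Two of them are therefore orthogonal if their indices differ by at least $w/\dt$. By \eqref{eq:l1}, $\|Q_r(\mu^i)\|_4\le3K$, so their average has second moment at most $Cw/T$. The remaining part of $V$ is $T^{-1}\sum_l\gamma_lI_l$, where
\[I_l=\sum_{r=0}^{N-1}\int_{t_{r+m+l}}^{t_{r+m+l+1}}\theta^*(X_{t_r})\,dM^i_s .\]
The Ito isometry gives $\E|I_l|^2\le2T\|\theta\|_4^2\|\Sigma^{i,i}\|_2$. With \eqref{eq:l1} this bounds the variance.

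Let $I_*=\int_0^T\theta^*(X_s)\,dM^i_s$. The integrand of $I_l$ lags that of $I_*$ by at most $w$, and its range of integration is shifted by at most $w$. Hence
\[\E|I_l-I_*|^2\le CT\sup_{t\le w}\|\theta(X_t)-\theta(X_0)\|_4^2+Cw .\]
By \eqref{eq:cont} and \eqref{eq:l1}, $\sqrt T\,V-I_*/\sqrt T\to0$ in $L^2$. Similarly $\hat G_m-T^{-1}\int_0^T\theta^*\theta(X_s)\,ds\to0$ in $L^1$. The remaining claims follow from the ergodic theorem and the central limit theorem for the continuous martingale $I_*$, whose bracket is $\int_0^T(2\Sigma^{i,i}\theta^*\theta)(X_s)\,ds$.
\end{proof}

\subsection{Diffusion}
For the diffusion we apply the same rule to a product of increments. Fix $r$, and let $Y_s=X_s-X_{t_r}$ and $h=2\Sigma^{i,j}+x^j\mu^i+x^i\mu^j$. By \eqref{eq:standing}, $h\in L^4(\rho)$. For $s\ge t_r$, Ito's formula gives
\begin{equation}\label{eq:ito}
\begin{gathered}
d(Y^i_sY^j_s)=g_s\,ds+Y^j_s\,dM^i_s+Y^i_s\,dM^j_s,\\
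g_s=\theta(X_s)\big(2\beta^{i,j}+Y_s^j\alpha^i+Y_s^i\alpha^j\big)=h(X_s)-X^j_{t_r}\mu^i(X_s)-X^i_{t_r}\mu^j(X_s).
\end{gathered}
\end{equation}
The first expression for $g_s$ is linear in the coefficients. Writing $\odot$ for the entrywise product, we solve
\begin{equation}\label{eq:diff}
2\hat G_m\tilde\beta^{i,j}=\frac1T\Theta_0^*\sum_{l=-n}^n\gamma_l\big(D^i_{m+l+1}\odot D^j_{m+l+1}-D^i_{m+l}\odot D^j_{m+l}\big)-H^j_m\tilde\alpha^i-H^i_m\tilde\alpha^j,
\end{equation}
where $H^j_m=\frac1{2N}\sum_{l\in\{m,m+1\}}\Theta_0^*\operatorname{diag}(D^j_l)\Theta_l$. Let $B'+V'$ be the residual at the true coefficients, split as in \eqref{eq:split}. Then
\begin{equation}\label{eq:differr}
2\hat G_m(\tilde\beta^{i,j}-\beta^{i,j})=B'+V'-H^j_m(\tilde\alpha^i-\alpha^i)-H^i_m(\tilde\alpha^j-\alpha^j).
\end{equation}

\begin{theorem}\label{th:diff}
Assume \eqref{eq:standing}. For all $m\ge n\ge0$, with $C$ depending only on $K$,
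\[\E|B'|\le C\big(\|Rh\|_2+\|R\mu^i\|_2+\|R\mu^j\|_2\big),\qquad\E|V'|^2\le\frac{Cw}T,\qquad\E|H^i_m|^2+\E|H^j_m|^2\le Cw .\]
\end{theorem}

For $m=n$ the variance is $O((n+1)\dt/T)$, so it grows at most linearly with the order. An error of size $T^{-1/2}$ in the drift contributes $\sqrt{w/T}$ to \eqref{eq:differr}, which matches the bound on $V'$.

\begin{proof}
The Burkholder-Davis-Gundy inequality for $t\le1$ and stationarity for $t\ge1$ give $\|X^i_t-X^i_0\|_8\le C\sqrt t$, and likewise for $j$. H\"older's inequality then bounds $H^i_m$ and $H^j_m$.

By \eqref{eq:ito}, $e_r$ is a combination of stochastic integrals plus $Q_r(h)-X^j_{t_r}Q_r(\mu^i)-X^i_{t_r}Q_r(\mu^j)$. This last term is bounded in $L^4$, and its conditional mean is $(Rh-x^jR\mu^i-x^iR\mu^j)(X_{t_r})$. That gives the bound on $B'$. As in Theorem \ref{th:drift}, the centered term contributes at most $Cw/T$ to the variance.

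For fixed $l$, the $N$ integrals
\[\int_{t_{r+m+l}}^{t_{r+m+l+1}}\theta^*(X_{t_r})\big(Y^j_s\,dM^i_s+Y^i_s\,dM^j_s\big)\]
are over disjoint intervals and so are orthogonal. Each has second moment at most $Cw\dt$. Their sum divided by $T$ has second moment at most $Cw/T$, and \eqref{eq:l1} completes the proof.
\end{proof}

Inserting Lemma \ref{lem:bounds} in the two theorems gives the following rates.

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:standing} and take $m=n$.
\begin{itemize}
\item[(a)] If $n$ is fixed and $\mu^i,\mu^j,h$ are in the domain of $L^{2n+2}$, both biases are $O(\dt^{2n+2})$.
\item[(b)] Assume (E) and let $n=\lceil\dt^{-1/2}\rceil$. If $\rho$ has moments of all orders, both biases are $O(\dt^a)$ for every $a$. If $\int e^{\delta|x|^a}d\rho<\infty$ for some $a,\delta>0$, they are $O(\exp(-c\,\dt^{-b}))$ with $b=\min\{\frac12,\frac a{2p}\}$.
\item[(c)] Assume (S). Both biases are at most $Ce^{-cn}$, with constants depending only on $K$ and $\omega$. For $n=\lceil C\log T\rceil$ with $C$ large enough, \eqref{eq:clt} holds whenever $T\to\infty$ and $\dt\log T\to0$.
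\end{itemize}
\end{corollary}

\section{Optimal Data Requirements}\label{sec:Optimal}
For a fixed $\dt$, raising $n$ lengthens the window. The instruments then lose their correlation with the regressors, and $\hat G_m$ may be singular. To control this we use many delays at once. The \emph{stacked method} solves the equations \eqref{eq:drift} for $m=n,\dots,3n$ together by least squares, and then does the same with \eqref{eq:diff}.

To compare it with other estimators we fix a class of systems. Let $\mathcal C(K,\omega)$ consist of all SDEs, in any dimension and with any dictionary, that satisfy (S), \eqref{eq:standing} with $i=j=1$, $G\ge K^{-1}I$, and
\begin{align}
\|P_tf\|_2&\le Ke^{-t/K}\|f\|_2&&\text{if }\textstyle\int f\,d\rho=0,\label{eq:gap}\\
\|P_tf-f\|_2&\le\tfrac12\|f\|_2&&\text{if }f\in\operatorname{span}\theta\text{ and }t\le1/K.\label{eq:slow}
\end{align}
By strong continuity, every system satisfies \eqref{eq:slow} for some $K$. An estimator may be any measurable function of the full states $X_0,X_{\dt},\dots,X_T$, and may depend on the dictionary. Let $T_*(\eps,\dt)$ be the infimum of the lengths $T$ for which some estimator satisfies
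\[\mathbb P\big(|\tilde\alpha^1-\alpha^1|+|\tilde\beta^{1,1}-\beta^{1,1}|\le\eps\big)\ge\tfrac34\]
for every member of $\mathcal C(K,\omega)$. Put
\[\ell=\log\frac1\eps,\qquad\kappa=\frac\pi{\pi-2\omega},\qquad\text{so that}\quad\frac\kappa{\kappa-1}=\frac\pi{2\omega}.\]

\begin{theorem}\label{th:minimax}
Let $\omega\in(0,\pi/2)$ and let $K$ be large enough, depending on $\omega$. There are $c,C>0$, depending only on $K$ and $\omega$, such that the following hold for all $\eps\le c$ and $\dt\le c$.
\begin{itemize}
\item[(a)] If $\ell\le c\,\dt^{-\pi/(2\omega)}$, then
\[T_*(\eps,\dt)\le C\eps^{-2}\exp\big(C(\ell\dt)^\kappa\big),\]
and this is achieved by the stacked method with $n$ of order $\max\{\ell,1/\dt\}$.
\item[(b)] In all cases,
\[T_*(\eps,\dt)\ge c\,\eps^{-2}\exp\big(c(\ell\dt)^\kappa\big).\]
\item[(c)] If $\ell\ge C\dt^{-\pi/(2\omega)}$, then $T_*(\eps,\dt)=\infty$.
\end{itemize}
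\end{theorem}

There are thus three regimes. While $\ell\dt$ is bounded, sampling costs only a constant factor over continuous observation. After that, the required length is multiplied by $\exp(\Theta((\ell\dt)^\kappa))$. At accuracy $\exp(-\Theta(\dt^{-\pi/(2\omega)}))$, aliasing prevents further progress. Aliasing as an obstacle to identifying linear SDEs goes back to \cite{Phillips,HS}; parts (b) and (c) give its size under the sector condition. The exponent $\kappa$ appears in both bounds because $\exp(-\Theta(t^\kappa))$ is the fastest rate at which a correlation can decay under (S). The proof is in Appendix \ref{app:B}.

\begin{corollary}\label{cor:samples}
As $\eps\to0$, the least number of samples, $\inf_{\dt>0}T_*(\eps,\dt)/\dt$, is of exact order $\eps^{-2}\log(1/\eps)$.
\end{corollary}

\begin{proof}
For the upper bound take $\dt=1/\ell$ in (a). For $\dt\le c$ the lower bound follows from (b), since $e^{cx^\kappa}/x$ is bounded below on $x>0$. Data with a longer period are a subsample of data with a period in $(c/2,c]$, to which (c) applies when $\eps$ is small.
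\end{proof}

\begin{remark}
The proof of (a) applies to any pair $i,j$. If all nonzero coefficients exceed $2\eps$ in absolute value, thresholding the estimate at $\eps$ also recovers the correct dictionary terms. The lower bounds use linear SDEs whose dimension grows with the number of samples. They limit guarantees that are uniform in the dimension, as (a) is. They do not exclude better results in a fixed dimension or for a fully specified model.
\end{remark}

\section{Examples}\label{sec:Examples}
Table \ref{tab} compares the methods. We give two nonreversible examples, one for each condition.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Method & Hypothesis & Bias & Diffusion variance\\
\hline
First order \cite{BNC,WM} & smoothness & $O(\dt)$ & $O(\dt/T)$\\
Trapezoidal \cite{WM} & smoothness & $O(\dt^2)$ & $O(\dt/T)$\\
Corrected, $n$ fixed & smoothness & $O(\dt^{2n+2})$ & $O(\dt/T)$\\
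Corrected, $n=\lceil\dt^{-1/2}\rceil$ & (E), all moments & $O(\dt^a)$ for all $a$ & $O(n\dt/T)$\\
Corrected, any $n\ge1$ & (S) & $O(e^{-cn})$ & $O(n\dt/T)$\\
\hline
\end{tabular}
\caption{Errors for $m=n$ and bounded $n\dt$. The drift variance is $O(1/T)$ in every row.}
\label{tab}
\end{table}

\subsection{Rotating Flow in a Nonsmooth Potential}
Let $dX_t=-(I+J)\nabla U(X_t)\,dt+\sqrt2\,dW_t$, where $J$ is a constant antisymmetric matrix and $U$ is $|x|^2/2$ plus a Lipschitz function. Then $\rho\propto e^{-U}$, and $-L$ is given by the form $\int\nabla g^*(I-J)\nabla f\,d\rho$. So (S) holds whenever $\tan\omega$ is at least the operator norm of $J$. The drift may be discontinuous, in which case the Ito-Taylor analysis does not apply. The bias is nevertheless $O(e^{-cn})$.

\subsection{Noisy Lorenz Attractor}
The Lorenz system with parameters $10$, $28$, $8/3$ and a constant invertible $\sigma$ satisfies (E) with $p=2$. The function $U(x)=|x-(0,0,38)|^2$ obeys $\mu\cdot\nabla U\le C-cU$. Hence $e^{\delta U}$ is a Lyapunov function for small $\delta$, and $\rho$ has Gaussian tails. For a polynomial dictionary containing the drift and the constants, Corollary \ref{cor:rates}(b) gives bias $O(\exp(-c\,\dt^{-1/2}))$.

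\section{Conclusion}
Stochastic SINDy is not limited to a fixed order of accuracy, nor to smooth systems. Under the sector condition, a sampling frequency that is logarithmic in the desired accuracy is sufficient, and uniformly in the dimension it is also necessary for the parametric rate. Two gaps remain. The constants in the exponents of Theorem \ref{th:minimax} do not match, and we do not know whether the factor $n$ in the diffusion variance can be removed. Our results are analytical and assume that the state is observed without measurement noise.

\appendix
\section{Error Derivations for Section \ref{sec:Methods}}\label{app:A}
\subsection{The Exact Remainder}
\begin{proof}[Proof of Lemma \ref{lem:exact}]
Each side is the integral of $u\mapsto P_{u\dt}$ against a finite signed measure with compact support in $[0,\infty)$. By uniqueness of Laplace transforms, it is enough to check the identity with $P_{u\dt}$ replaced by $e^{2xu}$, for real $x\ne0$. Then $R$ becomes
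\begin{equation}\label{eq:symbol}
e^{(2m+1)x}\,x^{-1}\big(\gamma(e^{2x})\sinh x-x\cosh x\big).
\end{equation}
With $s(x)=-\sinh^2x$, \eqref{eq:weights} reads $\gamma(e^{2x})=\cosh^2x\sum_{l<n}a_ls^l+a_ns^n$. We have
\[(s^l\sinh x\cosh x)'=(2l+1)s^l-(2l+2)s^{l+1},\qquad(2l+2)a_l=(2l+3)a_{l+1}.\]
Summing over $l<n$ and integrating gives
\[\sinh x\cosh x\sum_{l<n}a_ls^l=x-(2n+1)a_n\int_0^xs(y)^n\,dy .\]
Also $s^n\sinh x=(2n+1)\int_0^xs(y)^n\cosh y\,dy$. Hence \eqref{eq:symbol} equals
\[-(2n+1)a_n\,e^{(2m+1)x}\int_0^1s(ux)^n(\cosh x-\cosh ux)\,du .\]
The lemma follows on substituting $(2n+1)a_n=4^n/\binom{2n}n$ and
\[s(ux)^n=(-4)^{-n}e^{-2nux}(e^{2ux}-1)^{2n},\qquad e^x(\cosh x-\cosh ux)=\tfrac12(e^{(1+u)x}-1)(e^{(1-u)x}-1).\qedhere\]
\end{proof}

\subsection{Bounds on the Remainder}
\begin{proof}[Proof of Lemma \ref{lem:bounds}]
(a) Apply $\|(P_t-I)g\|_2\le t\|Lg\|_2$ to each of the $2n+2$ differences in Lemma \ref{lem:exact}, and use $\int_0^1u^{2n}(1-u^2)\,du=2/((2n+1)(2n+3))$.

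(b) We use the overlap argument behind the zero-two law \cite{OS}. Let $\Omega=\{|x|\le c\,\dt^{-1/(2p)}\}$, and let the total variation distance $d_{TV}$ take values in $[0,1]$. We claim that, for some $\eta>0$ and small enough $c$,
\begin{equation}\label{eq:overlap}
d_{TV}\big(P_t(x,\cdot),P_{2t}(x,\cdot)\big)\le1-\eta\qquad\text{for }x\in\Omega,\ 0<t\le\dt\le c .
\end{equation}
Consider first the SDE without drift. By the parametrix construction \cite[Chapter 1]{Friedman}, its transition density differs from the Gaussian with frozen coefficients by $o(t^{-d/2})$ as $t\to0$, uniformly in space. So the densities at times $t$ and $2t$ are both at least a constant times $t^{-d/2}$ on $|y-x|\le\sqrt t$, and their distance is at most $1-3\eta$.

Now add the drift, cut off outside the unit ball around $x$. By Girsanov's theorem and Pinsker's inequality, this moves the law of the path on $[0,2t]$ by at most $C(2+|x|)^p\sqrt t$. Removing the cutoff affects only paths that leave the ball, and without drift these have probability at most $Ct$. The total change is at most $\eta$ for small $c$, which proves \eqref{eq:overlap}.

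Consider the signed kernel $Q=(I-P_t)^2/4$ and the Markov kernel $\Pi=(I+P_t)^2/4$, which preserves $\rho$. The total variation kernel $|Q|$ satisfies $|Q|\le\Pi$. The common part of $P_t$ and $P_{2t}$ cancels in $Q$, so \eqref{eq:overlap} gives $|Q|1\le1-\frac\eta2+\frac\eta21_{\Omega^c}$. Thus $s_n=\int|Q|^n1\,d\rho$ obeys
\[s_{n+1}\le(1-\tfrac\eta2)s_n+\tfrac\eta2\rho(\Omega^c),\qquad\text{and so}\qquad s_n\le(1-\tfrac\eta2)^n+\rho(\Omega^c).\]
Since $|Q^nf|^2\le(|Q|^n1)\,\Pi^n(f^2)$ and $|Q|^n1\le1$, Cauchy-Schwarz gives $\|Q^nf\|_2\le s_n^{1/4}\|f\|_4$. Insert this in Lemma \ref{lem:exact}, bound each of the last two differences by $2$, and use $4^n/\binom{2n}n\le2\sqrt{n+1}$.

(c) It suffices to show that $\|P_t-I\|\le2q<2$ for all $t$, which is a quantitative form of Kato's criterion \cite{Kato}. Cauchy's estimate gives $\|LP_s\|\le1/(s\cos\omega)$. With $P=P_t$ and $J=\lceil1/\cos\omega\rceil$, integration over $[Jt,(J+1)t]$ gives $\|P^J(I-P)\|\le1$. The identity
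\[I=\Big(\sum_{l<J}(-P)^l+\tfrac12(-P)^J\Big)(I+P)+\tfrac12(-P)^J(I-P)\]
then shows that $\|(I+P)f\|_2\ge\|f\|_2/(2J+1)$. By the parallelogram law we may take $q^2=1-(4J+2)^{-2}$.
\end{proof}

\section{Error Derivations for Section \ref{sec:Optimal}}\label{app:B}
\subsection{The Upper Bound}
Here constants depend only on $K$ and $\omega$. Let $\tau=n\dt$ and $G_m=\E\hat G_m$. For a family $A_m$ of vectors or matrices, write $[A_m]$ for the root mean square of $|A_m|$ over $m=n,\dots,3n$.

\begin{lemma}\label{lem:relevance}
If $\dt\le1/(2K)$, $\tau\ge1$ and $\tau^\kappa\le cn$, then $[G_mv]\ge e^{-C\tau^\kappa}|v|$ for all $v\in\R^k$.
\end{lemma}

\begin{proof}
Normalize $f=\theta v$ by $\|f\|_2=1$, so that $|v|^2\le K$, and let $g(t)=\frac12\langle(P_t+P_{t+\dt})f,f\rangle$. Then $g(t_m)=v^*G_mv$. By (S), $g$ is holomorphic and bounded by one on $|\arg t|<\pi/(2\kappa)$. By \eqref{eq:slow}, $g(1/(2K))\ge\frac12$.

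We first bound $g$ from below on $[\tau,2\tau]$. The function $F(s)=g(s^{1/\kappa}/(2K))$ is holomorphic and bounded by one on $\Re s>0$. Let $\Lambda=(2K\tau)^\kappa$, let $\delta>0$ be the maximum of $|F|$ on $[\Lambda,2\Lambda]$, and set
\[u(s)=\frac1\Lambda\int_\Lambda^{2\Lambda}\log\Big|\frac{s+x}{s-x}\Big|\,dx .\]
On the closed half plane $u$ is continuous and lies between $0$ and an absolute constant $C_0$. It is harmonic off the segment, vanishes on the imaginary axis, and has $u(1)\ge1/\Lambda$. The maximum principle for subharmonic functions bounded above gives $\log|F|\le(u/C_0)\log\delta$. At $s=1$ this yields $\delta\ge2^{-C_0\Lambda}$. The segment corresponds to times in $[\tau,2\tau]$, and Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|g^{(J)}(t)|\le J!\,(\tau\cos\omega)^{-J},\qquad t\ge\tau .
\end{equation}
By the case $J=1$, $|g|\ge\delta/2$ on a subinterval of length $\frac12\delta\tau\cos\omega$. So the mean of $|g|$ over $[\tau,2\tau]$ is at least $e^{-C_1\tau^\kappa}$ for some $C_1\ge1$.

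To pass to the grid, take $J=\lceil2C_1\tau^\kappa\rceil+1$. For small $c$ we have $J\le\frac12n\cos\omega$. For $t\in[t_r,t_{r+1}]$ with $n\le r<2n$, interpolate $g$ at $t_r,\dots,t_{r+J-1}$. By \eqref{eq:cauchy} the error is at most $(J/(n\cos\omega))^J\le2^{-J}\le\frac12e^{-C_1\tau^\kappa}$. By Newton's forward formula each interpolation weight is at most $2^J$ in absolute value. Averaging over $t$ gives
\[\tfrac12e^{-C_1\tau^\kappa}\le\frac{J2^J}n\sum_{m=n}^{3n}|g(t_m)|\le3J2^J|v|\,[G_mv],\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}(a)]
Suppose that Lemma \ref{lem:relevance} applies. All the windows have $w\le5\tau$. Each summand of $\hat G_m$ has bounded second moment and depends only on the path in its window. By the Markov property and \eqref{eq:gap}, summands whose windows are a time $s$ apart have covariance at most $Ce^{-s/K}$. Hence $\E|\hat G_m-G_m|^2\le C\tau/T$.

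By Theorems \ref{th:drift} and \ref{th:diff}, Lemma \ref{lem:bounds}(c) and Markov's inequality, with probability at least $3/4$ we have
\[[\hat G_m-G_m]\le C\sqrt{\tau/T},\qquad[H^i_m]+[H^j_m]\le C\sqrt\tau,\]
and the residuals of the drift and diffusion equations have root mean square at most $C(e^{-c_1n}+\sqrt{\tau/T})$. If $T\ge e^{C_2\tau^\kappa}$ with $C_2$ large, then on this event $[\hat G_mv]\ge\frac12e^{-C\tau^\kappa}|v|$ for all $v$. A least squares solution makes $[\hat G_m(\tilde\alpha^i-\alpha^i)]$ at most the root mean square of the residual. The same holds for $\tilde\beta^{i,j}$, with the right side of \eqref{eq:differr} as the residual. After enlarging $C_2$, the total error is at most
\[e^{C_2\tau^\kappa}\big(e^{-c_1n}+T^{-1/2}\big).\]

Choose $n=\lceil\max\{1/\dt,4\ell/c_1\}\rceil$. Then $1\le\tau\le C(1+\ell\dt)$ and $\tau^\kappa/n\le C(\dt+\ell^{\kappa-1}\dt^\kappa)$. Under the hypothesis of (a), the last quantity is as small as we please. So Lemma \ref{lem:relevance} does apply, and $e^{C_2\tau^\kappa-c_1n}\le e^{-c_1n/2}\le\eps/2$. Any $T\ge4\eps^{-2}e^{2C_2\tau^\kappa}$ now gives error at most $\eps$, using a trajectory of length at most $T+5\tau$.
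\end{proof}

\subsection{The Lower Bounds}
We use the dictionary $\theta=[1,x^1,x^2]$, and constants now depend only on $\omega$. Let $a_*=\frac12\sin\omega$. For each $T=N\dt$ below the asserted bounds, we will find two mixtures of systems in the class such that the laws of the data are at total variation distance less than $\frac12$. In each mixture $\alpha^1$ will be constant, and its two values will differ by at least $a_*\eps$. No estimator can then have accuracy $a_*\eps/3$ with probability $3/4$ under both. This is enough, since rescaling $\eps$ changes only the constants.

Let $b=\max\{1,3\pi\cot\omega\}$. If $\ell\dt\le16b$, part (b) says only that $T_*\ge c\eps^{-2}$. Compare $dX^1_t=-X^1_t\,dt+\sqrt2\,dW^1_t$ with the same equation with drift $-(1+\eps)x^1$, taking $X^2$ to be an independent copy of the first process. By Girsanov's theorem the relative entropy is at most $C\eps^2(1+T)$, which settles this case. From now on $\ell\dt\ge16b$, as also holds in (c).

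\paragraph{Step 1: A family of linear systems.}
For a probability measure $\nu$ on $S_\omega$, let $\varphi_\nu(t)=\Re\int e^{-\lambda t}\,d\nu(\lambda)$. Suppose that $\nu$ has finite support. Take one block
$\left[\begin{smallmatrix}\Re\lambda&-\Im\lambda\\ \Im\lambda&\Re\lambda\end{smallmatrix}\right]$
for each atom, with the vector $(\sqrt{\nu(\{\lambda\})},0)$. This gives a real normal matrix $A_0$ with spectrum in $S_\omega$ and a unit vector $z$ such that
\[z^Te^{-tA_0}z=\varphi_\nu(t),\qquad|A_0z|^2=|A_0^Tz|^2=\int|\lambda|^2\,d\nu .\]
Rotate so that $z$ is the first basis vector. For $0<a\le\sin\omega$ consider
\[dX_t=-A^TX_t\,dt+(A+A^T)^{1/2}dW_t,\qquad A=I+\begin{bmatrix}0&0\\-az&A_0\end{bmatrix}.\]
For a complex unit vector $y=(s,v)$ we have $y^*Ay=1-as\,v^*z+v^*A_0v$, with $|as\,v^*z|\le a/2$. This lies in $S_\omega$ and has real part at least $\frac12$. The invariant law is $\mathcal N(0,I)$, and
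\[\mu^1=-x^1+ax^2,\qquad\Sigma^{1,1}=1,\qquad G=I.\]
On the Hermite polynomials of each degree, $P_t$ acts as the corresponding tensor power of $e^{-tA}$. Hence (S) and \eqref{eq:gap} hold. If $\int|\lambda|^2d\nu\le C$, then $\|Lf\|_2\le C'\|f\|_2$ on $\operatorname{span}\theta$, which gives \eqref{eq:slow}. So the system lies in $\mathcal C(K,\omega)$ for large $K$. Since $\E X_0X_t^T=e^{-tA}$ for $t\ge0$,
\begin{equation}\label{eq:cov}
\E X^1_0X^1_t=e^{-t},\quad\E X^1_0X^2_t=0,\quad\E X^2_0X^2_t=e^{-t}\varphi_\nu(t),\quad\E X^2_0X^1_t=ae^{-t}\int_0^t\varphi_\nu .
\end{equation}
We will use only the second moment of $\nu$ and the values of \eqref{eq:cov} at $t_0,\dots,t_N$. These are finitely many integrals against $\nu$. By Carath\'eodory's theorem they can be matched by a finitely supported measure, so we may work with any $\nu$ of bounded second moment.

\paragraph{Step 2: A rapidly decaying correlation.}
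Let $\psi(\xi)$ be the probability density on $\R$ proportional to $(\sin(\xi/4)/\xi)^4$, and let $\nu_*$ be its image under $\xi\mapsto(\ii\xi)^{2\omega/\pi}$. This measure lies on the boundary of $S_\omega$ and has a finite second moment. Write $\varphi_*=\varphi_{\nu_*}$. By symmetry,
\[\varphi_*(t)=\int\exp\big(-t(\ii\xi)^{2\omega/\pi}\big)\psi(\xi)\,d\xi .\]
Move the contour to $\Im\xi=-s$. There $|\psi(\xi)|\le Ce^s(1+|\xi|)^{-4}$ and $\Re(\ii\xi)^{2\omega/\pi}\ge s^{2\omega/\pi}\cos\omega$. The choice $s=(\frac12t\cos\omega)^\kappa$ makes $ts^{2\omega/\pi}\cos\omega=2s$, so
\begin{equation}\label{eq:decay}
|\varphi_*(t)|+|\varphi_*'(t)|\le Ce^{-ct^\kappa}.
\end{equation}

\paragraph{Step 3: Aliasing.}
We change $a$ from $a_*$ to $(1+\eps)a_*$, and compensate in \eqref{eq:cov} by moving mass among eigenvalues that the grid cannot distinguish.

For part (c) let $\chi\equiv1$. For part (b) let $\tau=\ell\dt/(8b)-1$, so that $\tau\ge\ell\dt/(16b)\ge1$, and let $\chi$ be a translate of a fixed smooth function that decreases from $1$ on $t\le\tau$ to $0$ on $t\ge\tau+1$. Put $d_l=\dt^{-1}\int_{t_l}^{t_{l+1}}\chi\varphi_*$. In both cases, for small $\eps$,
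\begin{equation}\label{eq:sum}
\sum_{l\ge0}e^{bl}|d_l|\le\eps^{-1/4}.
\end{equation}
Indeed, in case (b) we have $|d_l|\le1$, and $d_l=0$ for $l\ge\ell/(8b)$. In case (c), \eqref{eq:decay} and the inequality $(b+1)l-c(l\dt)^\kappa\le C\dt^{-\kappa/(\kappa-1)}$ bound the sum by $\exp(C\dt^{-\pi/(2\omega)})$. This gives \eqref{eq:sum} when the constant in the hypothesis of (c) is large.

For $\xi\in[-\pi,\pi]$ and $j\in\{-1,0,1\}$, let $z_j=b+\ii(\xi+2\pi j)$. These points lie in $S_\omega$, and $\zeta=e^{-z_j}$ does not depend on $j$. The three points $1/z_j$ are distinct and lie on a circle, so they are not collinear. Therefore $g\mapsto\sum_jg_j/z_j$ is a bijection from the real triples with $\sum_jg_j=0$ onto $\mathbb C$. By compactness its inverse is bounded uniformly in $\xi$. Let $\eta=\sqrt\eps$, and define such a triple $g(\xi)$ by
\begin{equation}\label{eq:g}
(1-\zeta)\sum_j\frac{(1+\eps)g_j+\eps\eta/3}{z_j}=-\eps(1-\eta)\sum_{l\ge0}d_l\zeta^{-l}.
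\end{equation}
By \eqref{eq:sum}, $|g_j|\le C\eps^{3/4}\le\eta/3$. So we obtain two probability measures,
\[\nu_0=(1-\eta)\nu_*+\frac\eta3\sum_j\int_{-\pi}^\pi\delta_{z_j/\dt}\,\frac{d\xi}{2\pi},\qquad\nu_1=\nu_0+\sum_j\int_{-\pi}^\pi g_j\,\delta_{z_j/\dt}\,\frac{d\xi}{2\pi}.\]
Their second moments are bounded, because $\eta\le e^{-1/(2\dt)}$.

Since $\sum_jg_j=0$, we have $\varphi_{\nu_0}=\varphi_{\nu_1}$ on the grid. Next, $\int_{t_l}^{t_{l+1}}e^{-z_js/\dt}\,ds=\dt\,\zeta^l(1-\zeta)/z_j$. Multiplying \eqref{eq:g} by $\dt\,\zeta^l$ and averaging over $\xi$ therefore gives
\[\int_{t_l}^{t_{l+1}}\big((1+\eps)\varphi_{\nu_1}-\varphi_{\nu_0}\big)=\eps(1-\eta)\int_{t_l}^{t_{l+1}}(1-\chi)\varphi_* .\]
Compare the systems built from $(a_*,\nu_0)$ and $((1+\eps)a_*,\nu_1)$. On the grid, the first three covariances in \eqref{eq:cov} agree, and the fourth differs by
\[u(t)=a_*\eps(1-\eta)e^{-t}\int_0^t(1-\chi)\varphi_* .\]
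We set $u=0$ for $t<0$.

\paragraph{Step 4: The first two coordinates.}
In case (c) we have $u=0$, so the samples of $(X^1,X^2)$ have the same law under both systems. In case (b), $u$ is twice continuously differentiable on $\R$, and \eqref{eq:decay} gives
\begin{equation}\label{eq:u}
|u(t)|+|u'(t)|+|u''(t)|\le\delta e^{-|t|},\qquad\delta=C\eps e^{-c\tau^\kappa}.
\end{equation}
Let $\Gamma_0$ and $\Gamma_1$ be the covariance matrices of these samples, and let $\Gamma=(e^{-|t_r-t_{r'}|})_{0\le r,r'\le N}$. We first show that $\Gamma_0\ge c\,(\Gamma\oplus\Gamma)$. The spectral density of $X$ in a complex direction $y$ is $2\Re\,y^*v$, where $v=(A+\ii\xi)^{-1}y$. It is at least $|v|^2$, since $A+A^T\ge I$. If $y$ is supported on the first two coordinates, then $|A^Ty|\le C|y|$, and so
\[|y|^2=y^*(A+\ii\xi)v\le(C+|\xi|)\,|y|\,|v| .\]
The spectral density of $(X^1,X^2)$ is thus at least $c(1+\xi^2)^{-1}I$. Since the covariance $e^{-|t|}$ has density $2/(1+\xi^2)$, the claim follows.

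We have $\Gamma^{-1}=Z^TZ$, where $(Zx)_0=x_0$ and $(Zx)_r=(x_r-e^{-\dt}x_{r-1})/\sqrt{1-e^{-2\dt}}$ for $r\ge1$. The nonzero blocks of $\Gamma_1-\Gamma_0$ are $U=(u(t_{r'}-t_r))_{r,r'}$ and its transpose. For $r,r'\ge1$ and $t=t_{r'}-t_r$, the corresponding entry of $ZUZ^T$ is
\[\frac{(1-e^{-\dt})^2u(t)-e^{-\dt}\big(u(t+\dt)-2u(t)+u(t-\dt)\big)}{1-e^{-2\dt}}=O(\delta\,\dt\,e^{-|t|})\]
by \eqref{eq:u}. In row and column zero the entries are $O(\delta\sqrt{\dt}\,e^{-|t|})$, and the corner entry vanishes. Therefore
\[\big|\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}\big|^2\le C|ZUZ^T|^2\le C\delta^2(1+T).\]
When the left side is at most $\frac14$, it bounds the relative entropy of the two Gaussian laws. By Pinsker's inequality their distance is at most $\frac14$ whenever $1+T\le c\,\eps^{-2}\exp(c(\ell\dt)^\kappa)$.

\paragraph{Step 5: The other coordinates.}
It remains to hide the information in $X^3,\dots,X^d$. Append independent coordinates solving $dX=-X\,dt+\sqrt2\,dW$ until the two systems have the same dimension, and then append $J$ more to each. Apply a uniformly random orthogonal transformation to all coordinates except the first two. Every resulting system is in $\mathcal C(K,\omega)$, and $\alpha^1$ is unchanged.

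For the two mixtures, a sufficient statistic consists of the samples of $(X^1,X^2)$ and the Gram matrix $\big(\sum_{l\ge3}X^l_{t_r}X^l_{t_{r'}}\big)_{r,r'}$. This matrix equals $S+\mathcal W_J$. The law of $S$ and $(X^1,X^2)$ does not depend on $J$, and $\mathcal W_J$ is an independent Wishart matrix with scale $\Gamma$ and $J$ degrees of freedom. It is a sum of $J$ independent, identically distributed, square integrable terms, and it has a density once $J>N$. By the local limit theorem, $(\mathcal W_J-J\Gamma)/\sqrt J$ converges in total variation to a nondegenerate Gaussian law on symmetric matrices. Hence $d_{TV}(s+\mathcal W_J,\mathcal W_J)\to0$ for each fixed symmetric $s$.

By dominated convergence, deleting $S$ changes the law of the sufficient statistic by $o(1)$ as $J\to\infty$, under either mixture. With Step 4, the distance between the mixtures is less than $\frac12$ for large $J$. This proves parts (b) and (c) of Theorem \ref{th:minimax}. \qed

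\end{document}
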